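# HOW MANY ITEMWISE REWARDS ARE ENOUGH? NEAR-OPTIMAL COMPRESSION OF RELATIONAL PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pooling itemwise raters or rubrics produces a win-rate table that a single score generally cannot represent. We determine, up to logarithmic factors, how many itemwise rewards a convex mixture needs to reproduce such a table for comparing policies. Error is measured in the operator norm of a fixed response distribution. Up to a factor of two, this is the worst error in the win margin between two policies, normalized by their $\chi^2$ coverage. Suppose each rater ranks the responses and each vote is replaced by a coin flip with probability $\delta\le1/2$. For small error $\varepsilon$, the worst-case number of rewards is

$$\widetilde\Theta\Big(\frac1{\varepsilon(\varepsilon+\delta)}\Big),$$

with no dependence on the number of responses or raters. Every population of Bradley–Terry raters with a fixed score range is reproduced by $\widetilde O(1/\varepsilon)$ rewards, whose own scores are unrestricted. This improves quadratically on the sampling bound for pairwise-calibrated ensembles. The improvement is impossible for root-mean-square accuracy on pairs, for reweightings of the original raters, and for noiseless populations. The upper bound cancels sampling error with cycles generated by a nonlinear link. The lower bound permits a different monotone link for every reward. Even without noise, one ensemble of $\widetilde O(1/\varepsilon)$ rewards, run at half the temperature, approximates the regularized Nash policy for every reference and temperature at which both equilibria have bounded coverage.

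## 1 INTRODUCTION

A preference can be itemwise inside every rubric and relational after aggregation. Anonymous (2026) makes this precise: among continuous odd links, only linear ones preserve all score differences. The expected-win payoff

$$A_{ij}=\sum_r w_r\tanh\{(u_{ri}-u_{rj})/2\}$$

therefore generally has a cyclic component. The same formula describes a population of Bradley–Terry annotators. That paper audits whether each given rubric admits a score. It leaves open how many scores the aggregate needs when the scores can be chosen.

Sampling gives one answer. An average of $R$ random raters has root-mean-square error at most $R^{-1/2}$ over response pairs, so $O(\varepsilon^{-2})$ rewards suffice. This is the size guarantee for the pairwise-calibrated ensembles of Halpern et al. (2025).

Policy optimization uses the table through the margins $p^\top Ap'$ between policies. We ask whether these margins can be preserved with fewer rewards, while keeping nonnegative weights that sum to one. The answer depends on the noise in the votes. The following worst-case sizes are tight up to logarithms.

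| Accuracy target | Rewards allowed | Noiseless rankings | Fixed lapse rate in $(0,1/2]$, or Bradley–Terry raters of fixed range $B\ge2$ |
|---|---|---|---|
| Response pairs, root mean square | Any | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Policy pairs, operator norm | Original raters | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Policy pairs, operator norm | Any | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

The error of a sample of raters is large in only a few spectral directions. A nonlinear link lets new rewards generate the cycles needed to cancel those directions. The new rewards consume mixture weight, and noise in the votes leaves that weight available. The lower bound shows that this exchange between weight and accuracy is optimal up to logarithms.

**Contributions.** **First**, we construct ensembles of $\widetilde O(1/\{\varepsilon(\varepsilon+\delta)\})$ rewards with operator error $\varepsilon$ for every population of rankings with lapse rate $\delta\le1/2$ (Theorem 4.1). **Second**, we prove a matching worst-case lower bound throughout this range (Theorem 4.2). **Third**, we show that bounded Bradley–Terry scores contain a positive lapse rate, which gives the size $\widetilde\Theta(1/\varepsilon)$ at every fixed range $B\ge2$ (Corollary 4.1). **Fourth**, we show that neither pairwise accuracy nor reweighting permits this gain, and we transfer the upper bound to covered Nash policies and to many prompts (Sections 4.2 and 4.3).

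## 2 Related Work and Statistical Distinction

**Scalar adequacy and reward ensembles.** HodgeRank separates gradient from cyclic flow (Jiang et al., 2011), and Anonymous (2026) uses this separation to choose a representation for each rubric. Nash learning acts on the full relation (Munos et al., 2024). The closest result to ours is the ensemble bound of Halpern et al. (2025), stated there as $O(1/\eta)$ rewards for mean squared error $\eta$. Halpern et al. (2026) study compression of rankings under proportionality requirements. We use a weaker norm than mean squared error, chosen because it characterizes comparisons between covered policies. To our knowledge, neither the $1/\varepsilon$ rate nor its dependence on noise was known.

**Matrix approximation with convex weights.** Weak regularity approximates a bounded matrix by signed combinations of cut matrices (Frieze & Kannan, 1999). Our approximation must itself be a probability mixture of itemwise tables. Several tools in the upper bound are established.

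- Logarithmic factorizations of ranking matrices appear in online matrix prediction (Hazan et al., 2012).
- Orderings are related to cut norms by Charikar et al. (2007), and cut norms to Grothendieck's inequality by Alon & Naor (2006).
- Sampling bounds with an additive spectral slack are standard (Cohen et al., 2016).
- Repeated correction of a shrinking residual resembles the construction of Kashin representations by Lyubarskii & Vershynin (2010).

The new step is to write the large part of the sampling error as a small multiple of another population.

**Lower bounds for convex approximation.** Our hard instance is motivated by lower bounds for approximating zonoids by zonotopes (Bourgain et al., 1989). Like that work, it detects missing directions with oscillating test functions. We also use a weak form of the theorem of Friedgut et al. (2002), which Jendrej et al. (2015) extend to symmetric summands. We prove the form we need. The additional work is to embed the problem in rankings and to show that one reward cannot serve several independent copies of it.

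## 3 Policy-Level Edge Geometry

Fix one prompt, $m$ responses, and a response distribution $\pi$ with full support. A *rubric table* is

$$H_{ij}=h(u_i-u_j),$$

where $u\in\mathbb R^m$ is an itemwise reward and the link $h:\mathbb R\to[-1,1]$ is odd and nondecreasing. The link $\operatorname{sign}$ gives a *ranking*, with ties allowed. The link $\tanh(t/2)$ gives a *Bradley–Terry rater*, whose *range* is $\max_iu_i-\min_iu_i$. An *$R$-ensemble* is a convex combination of at most $R$ rubric tables. Its links may differ.

Let $\mathcal P$ be the convex hull of the ranking tables. It contains zero, and it contains the expected-win table of every random-utility population. Replacing each vote by a fair coin with probability $\delta$ gives the class $(1-\delta)\mathcal P$. We call $\delta$ the *lapse rate*.

A table $E$ acts on $L^2(\pi)$ by $(Ef)(i)=\sum_jE_{ij}f(j)\pi_j$. Write $\|E\|_\pi$ for its operator norm, and put

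$$\|E\|_{\rm rms}^2=\sum_{i,j}\pi_i\pi_jE_{ij}^2 .$$

Then $\|E\|_\pi\le\|E\|_{\rm rms}\le\|E\|_{\max}$. The *coverage* of a policy $p$ is $\mathsf c(p)=\sum_ip_i^2/\pi_i=1+\chi^2(p\|\pi)$.

**Proposition 3.1 (Operator error is policy-comparison error).** *For every table $E$,*

$$\tfrac12\|E\|_\pi\le\max_{p,p'\in\Delta_m}\frac{|p^\top Ep'|}{\sqrt{\mathsf c(p)\,\mathsf c(p')}}\le\|E\|_\pi .$$

The factorization norm $\gamma_2(E)$ is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over representations $E_{ij}=\langle a_i,b_j\rangle$. The next statement turns the nonadditivity observed by Anonymous (2026) into a construction.

**Proposition 3.2 (A nonlinear link generates all small cycles).** *Suppose four scores $t_0,\dots,t_3$, indexed modulo four, have circulation $\kappa=\sum_ah(t_a-t_{a+1})\ne0$. Every skew table with $\gamma_2(E)\le|\kappa|/8$ is a mixture of rubric tables with link $h$ and scores in $\{t_0,\dots,t_3\}$.*

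For rankings, the scores $(3,2,1,0)$ give radius $1/4$. For Bradley–Terry raters, the scores $(2,1,0,0)$ give radius greater than $0.02$.

**Proposition 3.3 (Bounded scores contain a lapse rate).** *Every mixture of Bradley–Terry raters of range at most $B$ belongs to $(1-\delta_B)\mathcal P$, where $\delta_B=e^{-5B/2}/48$.*

## 4 Sample, Correct, Separate, Decide

Throughout, $0<\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$, and $\ell=\log(1/\varepsilon)$. Unspecified constants $c,C>0$ are absolute and may change between occurrences.

### 4.1 A dimension-free ensemble

**Theorem 4.1 (Compression).** *For every $m$, $\pi$, $\delta\in[0,1/2]$, and $A\in(1-\delta)\mathcal P$, there is an $R$-ensemble $\widehat A$ with*

$$\|\widehat A-A\|_\pi\le\varepsilon,\qquad R\le\frac{C\ell^3}{\varepsilon(\varepsilon+\delta)}. \tag{4.1}$$

*It can consist entirely of rankings, or entirely of Bradley–Terry raters with unrestricted range.*

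The proof samples $n$ raters and splits their error into two parts. One part has operator norm $\widetilde O(1/(n\delta))$. The other has factorization norm $O(\delta)$, so Proposition 3.2 expresses it as a population of weight $O(\delta)$. We compress that population in the same way and repeat.

### 4.2 Matching lower bounds

**Theorem 4.2 (Optimal dependence on accuracy and noise).** *For every $\delta\in[0,1/2]$, there are a finite response set, a distribution $\pi$, and a table $A\in(1-\delta)\mathcal P$ such that every $R$-ensemble with $\|\widehat A-A\|_\pi\le\varepsilon$ satisfies*

$$R\ge\frac{c}{\ell^{23}\,\varepsilon(\varepsilon+\delta)}. \tag{4.2}$$

*For every $B\ge2$, the same conclusion holds with $\delta=e^{-B/6}$ for some mixture $A$ of Bradley–Terry raters of range at most $B$.*

For small $\delta$, the hard population has about $(\varepsilon+\delta)/\varepsilon$ independent criteria. Each is judged in about $(\varepsilon+\delta)^{-2}$ ways, up to logarithms. Given an ensemble with at most half as many rewards as raters, we build an affine functional that separates it from the population.

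Proposition 3.3 and the two theorems give the following consequence.

**Corollary 4.1 (Bradley–Terry populations).** *For $B\ge2$, let $R_B(\varepsilon)$ be the least ensemble size that achieves operator error $\varepsilon$ for every $m$, every $\pi$, and every mixture of Bradley–Terry raters of range at most $B$. Then*

$$\frac{c}{\ell^{23}\,\varepsilon(\varepsilon+e^{-B/6})}\le R_B(\varepsilon)\le\frac{C\ell^3}{\varepsilon(\varepsilon+e^{-5B/2})}.$$

*In particular, $R_B(\varepsilon)=\widetilde\Theta(1/\varepsilon)$ for fixed $B$.*

The gain requires both the policy-level norm and newly constructed rewards.

**Theorem 4.3 (Two restrictions restore the sampling rate).** *Consider either $(1-\delta)\mathcal P$ for any $\delta\in[0,1/2]$, or the mixtures of Bradley–Terry raters of range at most two.*

1. *For some table in the class and uniform $\pi$, every ensemble with root-mean-square error at most $\varepsilon$ has $R\ge c/(\varepsilon^2\ell)$.*
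2. *For some population in the class and uniform $\pi$, every linear combination of its own raters with operator error at most $\varepsilon$ uses at least $c/\varepsilon^2$ of them.*

### 4.3 From the ensemble to decisions

For a full-support reference $\pi_0$ and a temperature $\tau>0$, the regularized Nash policy $p(A,\tau,\pi_0)$ is the unique solution of

$$p_i\propto\pi_{0,i}\exp\Big\{\tau^{-1}\sum_jA_{ij}p_j\Big\}$$

(Munos et al., 2024; Anonymous, 2026, Lemma B.2). Multiplying $A$ and $\tau$ by the same positive factor leaves this policy unchanged. We may therefore introduce a lapse rate of one half without changing any of these decisions.

**Corollary 4.2 (One ensemble for all covered equilibria).** *For every $\pi$ and $A\in\mathcal P$, there is an ensemble $\widehat A$ of at most $C\ell^3/\varepsilon$ rewards with the following property. For any $\pi_0$ and $\tau$, put $p=p(A,\tau,\pi_0)$ and $\widehat p=p(\widehat A,\tau/2,\pi_0)$. If $p,\widehat p\le D\pi$ coordinatewise, then*

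$$\|p-\widehat p\|_1\le D\varepsilon/\tau .$$

A single Nash policy is always the softmax of one reward. The corollary provides one ensemble for all references and temperatures at once.

**Corollary 4.3 (Weights shared across prompts).** *Let each prompt have its own response set, distribution, and table in $(1-\delta)\mathcal P$, with a common $\delta\le1/2$. There are at most $C\ell^4/\{\varepsilon(\varepsilon+\delta)\}$ reward functions of prompt and response, with prompt-independent weights, whose ensemble has operator error at most $\varepsilon$ on every prompt.*

## 5 Discussion

A noisy population can be summarized by $\widetilde O(1/\varepsilon)$ itemwise rewards for the purpose of comparing covered policies. A noiseless population can need quadratically more. The nonlinearity that prevents exact scalarization also supplies the corrections behind the smaller ensemble.

This result complements the audit of Anonymous (2026). If that audit bounds every rubric's source gap by $\rho$, the expected-win table is within $\rho/2$, entrywise, of a Bradley–Terry mixture. Our upper bounds apply to that mixture, at the cost of an additional $\rho/2$ in operator error.

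The scope has four limits. The upper and lower logarithmic factors are far apart. The guarantee weakens for policies with poor coverage. The constructed rewards are arbitrary functions and need not represent actual raters. Finally, we count rewards given the population; learning them from votes within a parametric class is a separate problem.

## REFERENCES

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.

Anonymous. When are itemwise rewards enough? Finite-sample audits for relational preferences. Submission to ICLR 2027, 2026.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 1989.

M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. *FOCS*, 2007.

M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

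E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 2002.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

D. Halpern, E. Micha, A. D. Procaccia, and I. Shapira. Pairwise calibrated rewards for pluralistic alignment. arXiv:2506.06298, 2025.

D. Halpern, X. Liu, E. Micha, Y. P. Ng, and W. Suksompong. Proportionality in ranking compression. arXiv:2610.23193, 2026.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

J. Jendrej, K. Oleszkiewicz, and J. O. Wojtaszczyk. On some extensions of the FKN theorem. *Theory of Computing*, 2015.

X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 2011.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 1979.

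Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 2010.

R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

## A Assumptions, Tools, and Fallbacks

| Condition | Role | Fallback when violated |
|---|---|---|
| The table comes from a population of rankings | Supplies a logarithmic factorization | Add its operator distance from the class to the error |
| Positive lapse rate or bounded scores | Leaves weight for corrections | Use $O(\varepsilon^{-2})$ rewards, or rescale the temperature |
| New rewards are allowed | Cancels the large spectral directions | Theorem 4.3(2) applies |

We use three standard facts.

**Sampling.** A mixture of tables with entries in $[-1,1]$ is within $n^{-1/2}$, in $\|\cdot\|_{\rm rms}$, of an average of $n$ of its components. Indeed, independent draws have expected squared error at most $1/n$. This is Maurey's argument.

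**Grothendieck's inequality** (Krivine, 1979). If $\gamma_2(E)\le1$, then $E\in2\operatorname{conv}\{st^\top:s,t\in\{\pm1\}^m\}$.

**Intrinsic matrix Bernstein** (Tropp, 2015, Chapter 7). Let $X_r$ be independent centered Hermitian matrices with $\|X_r\|\le b$ and $\sum_r\mathbb EX_r^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$,

$$\mathbb P\Big\{\Big\|\sum_rX_r\Big\|\ge t\Big\}\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big\{-\frac{t^2/2}{\|V\|+bt/3}\Big\}.$$

## B Proofs

### B.1 Policy error, cycles, and noise

*Proof of Proposition 3.1.* The density $p/\pi$ has squared $L^2(\pi)$ norm $\mathsf c(p)$, which gives the upper bound. For the lower bound, split two unit test functions into positive and negative parts. Each nonzero part is a multiple of a policy density, and $\|f_+\|+\|f_-\|\le\sqrt2\|f\|$. □

*Proof of Proposition 3.2.* For $s,s'\in\{\pm1\}^m$, put $S=(ss'^\top-s's^\top)/2$. Assign response $i$ to class $a(i)=0,1,2,3$ according as

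$$(s_i,s'_i)=(1,1),\quad(-1,1),\quad(-1,-1),\quad(1,-1).$$

Then $S_{ij}$ equals $1$ when $a(j)=a(i)+1$, equals $-1$ when $a(j)=a(i)-1$, and vanishes otherwise.

Average the four rubric tables with scores $u_i=t_{a(i)+r}$, $r\in\mathbb Z_4$. The entry from a class to its successor is $\kappa/4$. The entry between opposite classes is zero because $h$ is odd. The average is therefore $(\kappa/4)S$.

The family of tables $S$ is closed under negation. Taking skew parts in Grothendieck's inequality gives $E\in2\gamma_2(E)\operatorname{conv}\{S\}$. This set is contained in $(|\kappa|/4)\operatorname{conv}\{S\}$ when $\gamma_2(E)\le|\kappa|/8$. □

*Proof of Proposition 3.3.* By convexity, consider one rater $H$, with $|u_i|\le B/2$. Give response $i$ an independent exponential clock of rate $e^{u_i-B/2}$, and rank earlier clocks higher. The expected ranking table is $H$.

Each clock density is at least $e^{-B-1}$ on $[0,1]$. Fix $s,s'\in[-1,1]^m$ and put $b=e^{-B-1}/2$. On $[0,1]$, add

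$$\pm b\{s_i\cos(2\pi t)+s_i'\sin(2\pi t)\}$$

to density $i$, using one random sign for all responses. The results are probability densities.

For $i\ne j$, the expected table entry is the skew bilinear form $\iint f_i(t)f_j(t')\operatorname{sign}(t'-t)\,dt\,dt'$ in the two densities. Its value on the cosine and the sine is $1/(2\pi)$. Averaging over the sign cancels the linear terms, so

$$H+\frac{b^2}{2\pi}(ss'^\top-s's^\top)\in\mathcal P. \tag{B.1}$$

Put $a_i=\tanh(u_i/2)$ and $r=\tanh(B/4)$. Then $|a_i|\le r$ and

$$H_{ij}=\frac{a_i-a_j}{1-a_ia_j}=\sum_{n\ge0}(a_i^{n+1}a_j^n-a_i^na_j^{n+1}).$$

Since $\sum_nr^{2n+1}=\tfrac12\sinh(B/2)\le e^{B/2}/4$, the table $4e^{-B/2}H$ is a mixture of tables $ss'^\top-s's^\top$. Averaging (B.1) gives $(1+\delta')H\in\mathcal P$ with $\delta'=e^{-5B/2}/(2\pi e^2)$. Finally, $\delta'/(1+\delta')\ge\delta_B$. □

### B.2 Sampling and correction

Let $\mathcal P_L$ be the convex hull of the rankings with at most $2^L$ score levels. In this subsection, products and traces are those of operators on $L^2(\pi)$.

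**Lemma B.1 (One correction round).** *Let $L\ge1$, $A\in\mathcal P_L$, and $\theta,\eta\in(0,1/2]$. There is an average $\bar A$ of at most $CL^2\log(2/\eta)/(\theta\eta)$ rankings such that*

$$A=\bar A+\theta A'+F,\qquad A'\in\mathcal P_2,\qquad\|F\|_\pi\le\eta .$$

*Proof.* **A positive lift.** Place the score levels of a ranking $H$ at the leaves of a binary tree of depth $L$. For each internal node, let $f$ and $g$ indicate the responses in its lower and upper child. Define

$$M=\sum_{\rm nodes}(f+\mathrm ig)(f+\mathrm ig)^* .$$

This kernel is Hermitian and positive semidefinite. It satisfies $M_{ii}=L$, $\operatorname{tr}M=L$, and $\operatorname{Im}M=H$. Draw $H$ from the mixture defining $A$, and put $\Gamma=\operatorname{Re}\mathbb EM$. Then $\Gamma_{ii}=L$. Also $\mathbb EM\preceq2\Gamma$, because the complex conjugate of $M$ is positive semidefinite.

Set

$$\beta=\frac\theta{16L},\qquad\lambda=\frac\eta{4\beta},\qquad k=\frac L\lambda=\frac\theta{4\eta},\qquad n=\Big\lceil\frac{C_0k\log(2/\eta)}{\beta^2}\Big\rceil,$$

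where $C_0$ is a large absolute constant. This $n$ has the stated order. Let $\bar A$ average $n$ independent draws, and put $E=A-\bar A$ and $G=\Gamma+\lambda I$.

**Spectral concentration.** The operator $Z=G^{-1/2}MG^{-1/2}$ is positive semidefinite, with $\operatorname{tr}Z\le k$ and $\mathbb EZ\preceq2I$. Apply matrix Bernstein to $(Z_r-\mathbb EZ)/n$, with $b=k/n$ and $V=(k/n)(\mathbb EZ+P)$ for any rank-one projector $P$. Here $\|V\|\le3k/n$ and $\operatorname{tr}V/\|V\|\le k+1\le2/\eta$. Taking imaginary parts gives, with probability at least $3/4$,

$$\|G^{-1/2}EG^{-1/2}\|_\pi\le\beta. \tag{B.2}$$

**Row concentration.** The norm $\|E_{i\cdot}\|_{L^2(\pi)}$ has mean at most $n^{-1/2}$. Changing one draw changes it by at most $2/n$. By the bounded-differences inequality, it exceeds $(1+t)/\sqrt n$ with probability at most $e^{-t^2/2}$.

Call row $i$ bad if its norm exceeds

$$\beta\sqrt{L\lambda}=\frac{L\beta}{\sqrt k}\ge\sqrt{\frac{C_0\log(2/\eta)}n}.$$

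For large $C_0$, the expected $\pi$-mass of the bad rows is at most $\eta^2/256$. With probability at least $3/4$, their mass is at most $\eta^2/64$. Fix a sample for which this and (B.2) both hold. Let $E_0$ be $E$ with its bad rows set to zero. Then $\|E-E_0\|_\pi\le\eta/4$.

**Splitting the error.** Let $(\lambda_a,e_a)$ be the orthonormal eigenpairs of $\Gamma$ with $\lambda_a>\lambda$, and let $\Pi$ project onto their span. Define

$$v_j=\big(\sqrt{\lambda_a}\,e_a(j)\big)_a,\qquad v'_i=\big((E_0e_a)(i)/\sqrt{\lambda_a}\big)_a .$$

We have $\|v_j\|^2\le\Gamma_{jj}=L$. Bessel's inequality gives $\|v'_i\|\le\beta\sqrt L$. Since $(E_0\Pi)_{ij}=\langle v'_i,v_j\rangle$, it follows that $\gamma_2(E_0\Pi)\le L\beta$.

Similarly, $(\Pi E\Pi)_{ij}=v_i^\top Qv_j$, where $Q_{ab}=\langle e_a,Ee_b\rangle/\sqrt{\lambda_a\lambda_b}$. By (B.2), $\|Q\|\le2\beta$. The skew table

$$E_1=E_0\Pi-(E_0\Pi)^\top-\Pi E\Pi$$

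therefore has $\gamma_2(E_1)\le4L\beta=\theta/4$. Proposition 3.2 gives $E_1=\theta A'$ with $A'\in\mathcal P_2$.

The remainder is

$$F=E-E_1=\Pi^\perp E\Pi^\perp+(E-E_0)\Pi-\{(E-E_0)\Pi\}^\top .$$

On the range of $\Pi^\perp$ we have $G\preceq2\lambda I$. Thus (B.2) gives $\|F\|_\pi\le2\lambda\beta+\eta/2=\eta$. □

*Proof of Theorem 4.1.* If $\delta\le\varepsilon$, sample $\lceil\varepsilon^{-2}\rceil$ rankings from $A\in\mathcal P$. Assume now that $\delta>\varepsilon$, and write $A=(1-\delta)A^\circ$ with $A^\circ\in\mathcal P$.

Put $L=\lceil\log_2(8/\varepsilon^2)\rceil$. In each ranking of $A^\circ$, replace the score $u_i$ by $\lfloor2^L\pi\{j:u_j<u_i\}\rfloor$. This can only create ties. For fixed $i$, the lower responses that become tied with $i$ have total mass less than $2^{-L}$. Each table therefore moves by at most $(2\cdot2^{-L})^{1/2}\le\varepsilon/2$ in root mean square. We obtain $A_0\in\mathcal P_L$ with $\|A^\circ-A_0\|_\pi\le\varepsilon/2$.

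Apply Lemma B.1 repeatedly with $\eta=\varepsilon/4$:

$$A_j=\bar A_j+\theta_jA_{j+1}+F_j,\qquad\theta_0=\delta/2,\qquad\theta_j=1/2\quad(j\ge1).$$

Stop after $J=\lceil\log_2(4/\varepsilon)\rceil$ rounds. With $a_0=1$ and $a_j=\delta2^{-j}$ for $j\ge1$,

$$\Big\|A_0-\sum_{j<J}a_j\bar A_j\Big\|_\pi\le(1+\delta)\frac\varepsilon4+\delta2^{-J}\le\frac\varepsilon2 .$$

Set $\widehat A=(1-\delta)\sum_{j<J}a_j\bar A_j$. Its total weight is at most $(1-\delta)(1+\delta)\le1$. Assign the remaining weight to a constant reward, whose table is zero. Then $\|\widehat A-A\|_\pi\le\varepsilon$.

The first round uses $O(\ell^3/(\varepsilon\delta))$ rankings. Each later round has $L=2$ and uses $O(\ell/\varepsilon)$. This proves (4.1).

For Bradley–Terry output, run the construction at accuracy $\varepsilon/2$ and multiply all scores by a sufficiently large number. The resulting tables converge entrywise to the ranking tables. □

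### B.3 Counting and reweighting bounds

We first decompose a general rubric. For $v\in(0,1)$, write $i\succ j$ when $h(u_i-u_j)>v$. Define the *threshold table*

$$T^v_{ij}=\mathbf 1\{i\succ j\}-\mathbf 1\{j\succ i\}.$$

Then $H=\int_0^1T^v\,dv$. The relation $i\succ j$ implies $u_i>u_j$. It persists when $i$ is replaced by a response of score at least $u_i$, or $j$ by one of score at most $u_j$. In particular, it is transitive.

**Lemma B.2 (Counting bound).** *Fix $a\in[0.01,0.02]$, let $m$ be sufficiently large, and let $\pi$ be uniform. There is a skew matrix $J$ with off-diagonal entries $\pm1$ such that every $R$-ensemble within $a/(8\sqrt m)$ of $aJ/\sqrt m$ in root mean square has $R\ge cm/\log m$.*

*Proof.* Suppose every $J$ has such an ensemble of size at most $R$, where $R\le m$. By sampling, the ensemble is within $a/(8\sqrt m)$ of an average $\widetilde A$ of $n=\lceil64m/a^2\rceil$ threshold tables formed from its own score vectors. Then

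$$\|J-\sqrt m\,\widetilde A/a\|_{\rm rms}\le1/4.$$

The signs of $\widetilde A$ therefore disagree with $J$ on at most one eighth of the unordered pairs. By the entropy bound for a Hamming ball, one $\widetilde A$ can serve at most $2^{0.55\binom m2}$ matrices $J$.

The ordering of all differences $u_i-u_j$ is determined by the signs of at most $m^4$ linear forms in $m$ variables. There are $\exp\{O(m\log m)\}$ such sign patterns. Each allows at most $m^2+1$ threshold tables. The number of possible $\widetilde A$ is thus at most

$$\exp\{O(Rm\log m)\}\,\{R(m^2+1)\}^n=\exp\{O(Rm\log m)\}.$$

This must be at least $2^{0.45\binom m2}$, which proves the claim. □

The rows of $J$ have Euclidean norm at most $\sqrt m$, so $\gamma_2(J)\le\sqrt m$. By Proposition 3.2, $0.02J/\sqrt m$ is a mixture of rankings and also a mixture of Bradley–Terry raters of range at most two. Taking $a=0.02(1-\delta)$ or $a=0.02$ covers both classes of Theorem 4.3.

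Since $\|E\|_{\rm rms}\le\sqrt m\|E\|_\pi$, the choice $m=\lfloor1/(800\varepsilon)\rfloor$ shows that, in each class, operator error $\varepsilon$ can require

$$R\ge c/(\varepsilon\ell). \tag{B.3}$$

*Proof of Theorem 4.3.* Part 1 is Lemma B.2 with $m=\lfloor(800\varepsilon)^{-2}\rfloor$.

For part 2, take the uniform distribution on $\{\pm1\}^n$. Let $n$ equally weighted raters use the coordinate functions as rewards. Applying rater $r$'s table to the constant function gives a multiple of coordinate $r$. In either class, applying the population table gives every coordinate a coefficient at least $1/(4n)$.

The coordinates are orthonormal. Any combination that omits at least $n/2$ raters therefore has operator error at least $1/(4\sqrt{2n})$. Take $n=\lfloor1/(64\varepsilon^2)\rfloor$. □

### B.4 The accuracy–noise lower bound

We prove Theorem 4.2. Put

$$\bar\delta=\varepsilon+\delta,\qquad k=\lfloor\bar\delta/\varepsilon\rfloor,\qquad N=\lfloor c_1\ell^{-23}\bar\delta^{-2}\rfloor,$$

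where $c_1\le1$ is a small absolute constant fixed at the end. If $N=0$, then $\bar\delta\ge\sqrt{c_1}\,\ell^{-23/2}$, and (B.3) implies (4.2). Assume $N\ge1$. Since $kN\ge c_1/(4\ell^{23}\varepsilon\bar\delta)$, it suffices to exclude ensembles with $R\le kN/2$.

Let $q$ be the least even integer at least $4\ell$. Set

$$d=\lceil40q^2\ell\rceil,\qquad\omega^2=16q\ell,\qquad K=1024(d+3)^2,\qquad\mu=\sqrt{2/\pi},$$

so that $\mu$ is the mean absolute value of a standard Gaussian. We have $N\le\varepsilon^{-2}$ and $2^{-q/2}\le\varepsilon$. Hoeffding's inequality and a union bound give vectors $v_1,\dots,v_N\in\{\pm d^{-1/2}\}^d$ with

$$|\langle v_a,v_b\rangle|\le1/(2q)\qquad(a\ne b).$$

#### The population

The response space has seven parts, each of mass $1/7$.

- Five parts are single responses $z_1,\dots,z_5$, called anchors.
- The part $\mathcal X$ consists of $x=(x_1,\dots,x_k)$, with independent standard Gaussian blocks $x_j\in\mathbb R^d$.
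- The part $\mathcal Y$ consists of $y=(y_1,\dots,y_k)$, with independent blocks uniform on $\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$.

Expectations over $x$ and $y$ use these conditional laws. Both vectors are centered and have identity covariance.

For $j\in[k]$ and $a\in[N]$, rater $(j,a)$ has scores

$$u(z_i)=i,\qquad
u(x)=\begin{cases}4,&\langle v_a,x_j\rangle>0,\\0,&\text{otherwise,}\end{cases}\qquad
u(y)=\begin{cases}2,&\langle v_a,y_j\rangle=1,\\6,&\langle v_a,y_j\rangle=-1.\end{cases}$$

Let $A^\circ$ average these $kN$ rankings. In the lapse case, set $A=(1-\delta)A^\circ$. In the Bradley–Terry case, let $A$ average the Bradley–Terry tables of the scores $Bu/6$.

Identify responses within the same part when all raters give them the same scores, and discard null classes. This gives a finite instance. Every ensemble on it lifts to the space above with the same operator error. We may therefore work on the larger space.

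Suppose that $\widehat A$ has $R\le kN/2$ rewards and $\|\widehat A-A\|_\pi\le\varepsilon$. For each of its rewards $u$, define

$$g(y)=2\cdot\mathbf 1\{u(y)<u(z_3)\}-1,\qquad\xi=\mathbb E[g(y)y]\in(\mathbb R^d)^k. \tag{B.4}$$

Choose a block $\xi_j$ of largest norm. The reward *marks* $(j,a)$ if $|\langle\xi_j,v_a\rangle|>0.8\|\xi_j\|$. It marks at most one pair, because $\|v_a\pm v_b\|\le1.5$ for $a\ne b$.

Let $U_j$ be the set of $a$ for which $(j,a)$ is unmarked. At least half of the $kN$ pairs are unmarked.

#### Test functions

**Lemma B.3 (Detecting unmarked directions).** *There are even functions $t_j:\mathbb R^d\to[-1/2,1/2]$ with the following properties.*

1. *For every reward of the ensemble and its chosen block $j$,*
$$\big|\mathbb E\,t_j(x_j)|\langle\xi_j,x_j\rangle|\big|\le2\varepsilon.$$
2. *For every $(j,a)$,*
$$\mathbb E\,t_j(x_j)|\langle v_a,x_j\rangle|\ge\frac{\mathbf 1\{a\in U_j\}}{16\omega^2\sqrt{qN}}-2\varepsilon .$$

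*Proof.* Put $S_j=\sum_{a\in U_j}\cos(\omega\langle v_a,x_j\rangle)$. Expanding the cosines gives

$$\mathbb ES_j^q=2^{-q}\sum_{a_1,\dots,a_q}\ \sum_{\sigma\in\{\pm1\}^q}\exp\Big\{-\frac{\omega^2}2\Big\|\sum_i\sigma_iv_{a_i}\Big\|^2\Big\}.$$

At most $(2qN)^{q/2}$ terms have indices that cancel in pairs of opposite sign. In every other term the squared norm is at least $1/2$, since the Gram matrix of at most $q$ distinct vectors $v_a$ has least eigenvalue at least $1/2$. Those terms contribute at most $N^qe^{-\omega^2/4}\le1$. Hence $\|S_j\|_q\le2\sqrt{qN}$.

Let $t_j^0=-S_j/(8\sqrt{qN})$, and clip it to $[-1/2,1/2]$ to obtain $t_j$. Since $\|t_j^0\|_q\le1/4$,

$$\|t_j-t_j^0\|_2^2\le2^{q-2}4^{-q}\le\varepsilon^2 .$$

If unit vectors $v,v'$ satisfy $|\langle v,v'\rangle|\le0.8$, integrating out the component of $x_j$ orthogonal to $v$ gives

$$\big|\mathbb E|\langle v,x_j\rangle|\cos(\omega\langle v',x_j\rangle)\big|\le e^{-0.18\omega^2}\le\varepsilon/N. \tag{B.5}$$

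Bessel's inequality gives $\|\xi\|\le1$. Part 1 now follows from the definition of marking and the clipping bound.

For a standard Gaussian $Z$, two integrations by parts and the Riemann–Lebesgue lemma give

$$\mathbb E|Z|\cos(\omega Z)=\mu\int_0^\infty ze^{-z^2/2}\cos(\omega z)\,dz=-\frac{\mu+o(1)}{\omega^2}\qquad(\omega\to\infty).$$

For $\varepsilon\le\varepsilon_0$, this is at most $-1/(2\omega^2)$. Use this bound for the term indexed by $a$, when present, and (B.5) for all other terms. This proves part 2. □

Define $\alpha(x)\in(\mathbb R^d)^k$ by $\alpha_j(x)=\{K+1+t_j(x_j)\}x_j$. Its blocks are independent and symmetric. We use the linear functional

$$W(H)=\mathbb E_{x,y}\,H(x,y)\langle\alpha(x),y\rangle,$$

and compare it with the baseline $W_0=(K+1)\mu/2$.

**Lemma B.4 (One reward cannot serve several blocks).** *For every reward of the ensemble, $\mathbb E\langle\alpha(x),\xi\rangle_+\le W_0+\varepsilon$.*

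*Proof.* Let $j$ be its chosen block. Put $\sigma^2=\|\xi\|^2-\|\xi_j\|^2$ and $\beta=16/K$. We first show that

$$\|\xi\|\le1-\beta\sigma^2/2. \tag{B.6}$$

This is immediate if $\sigma=0$. Otherwise, assign the blocks one at a time to the lighter of two groups, with weight given by squared norm. The final weights differ by at most $\|\xi_j\|^2$. Thus $\langle\xi,y\rangle=Y+Y'$, where $Y$ and $Y'$ are independent and symmetric, each of variance at least $\sigma^2/2$.

Each block term satisfies $|\langle\xi_i,y_i\rangle|\le\sqrt d\,\|\xi_i\|$. Hence $\mathbb EY^4\le(d+3)(\mathbb EY^2)^2$, and likewise for $Y'$. By the Paley–Zygmund inequality, each of $Y^2$ and $Y'^2$ is at least $\sigma^2/4$ with probability at least $1/\{4(d+3)\}$. It follows that $\mathbb E\min(Y^2,Y'^2)\ge\beta\sigma^2$.

By (B.4) and symmetry,

$$\|\xi\|^2\le\mathbb E|Y+Y'|=\mathbb E\max(|Y|,|Y'|)\le(\|\xi\|^2-\beta\sigma^2)^{1/2}.$$

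Since $\|\xi\|\le1$, this gives $\|\xi\|^2\le1-\beta\sigma^2$, and (B.6) follows.

Next write $\langle\alpha(x),\xi\rangle=K\langle x,\xi\rangle+X+X'$. Here $X=\{1+t_j(x_j)\}\langle\xi_j,x_j\rangle$, and $X'$ is the corresponding sum over the other blocks. We have

$$\mathbb E|\langle\alpha(x),\xi\rangle|\le K\mu\|\xi\|+\mathbb E|X+X'|. \tag{B.7}$$

Suppose $\|\xi_j\|<1/2$. Then either $\sigma^2\ge1/4$ or $\|\xi\|^2\le1/2$. In both cases $\|\xi\|\le1-\beta/8$. The right side of (B.7) is at most $K\mu-2\mu+3/2\le K\mu$.

Suppose $\|\xi_j\|\ge1/2$. The variable $|X|$ is at least $|\langle\xi_j,x_j\rangle|/2$, whose density is at most $4\mu$. Independence and symmetry give

$$\mathbb E|X+X'|=\mathbb E|X|+\mathbb E(|X'|-|X|)_+\le\mathbb E|X|+2\mu\,\mathbb EX'^2\le\mu+2\varepsilon+\tfrac92\mu\sigma^2,$$

where the last step uses Lemma B.3(1). By (B.6), $K\mu\|\xi\|\le K\mu-8\mu\sigma^2$.

In both cases (B.7) is at most $(K+1)\mu+2\varepsilon$. Since $\langle\alpha(x),\xi\rangle$ is symmetric, its positive part has half this expectation. □

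#### Enforcing the score pattern

The anchors let an affine functional detect departures from the population's pattern of score levels. Define

$$\begin{aligned}
V(H)={}&5\sum_{i=1}^4\{1-H(z_{i+1},z_i)\}\\
&+\mathbb E_x\{1-H(z_5,x)+H(x,z_1)-H(x,z_3)\}\\
&+\mathbb E_y\{1-H(y,z_1)+H(y,z_3)-H(y,z_5)\}.
\end{aligned}$$

Put $D=(K+2)q\sqrt d$.

**Lemma B.5 (Certificate for one reward).** *Every rubric table $H$ of the ensemble satisfies*

$$W(H)\le W_0+\varepsilon+64D\{V(H)+\varepsilon\}.$$

*Proof.* The vector $\xi$ depends only on the scores, and $W$ and $V$ are affine. It therefore suffices to treat one threshold table $T$ of $H$.

**Bad responses.** First suppose $z_5\succ z_4\succ\dots\succ z_1$. The two integrands in $V(T)$ are then nonnegative integers. Call $x$ or $y$ bad when its integrand is positive.

No response can be tied with both $z_1$ and $z_3$. If its score is at least $u(z_2)$ it beats $z_1$, and otherwise it loses to $z_3$. The same holds for $z_3$ and $z_5$. Consequently:

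- a good $x$ satisfies $z_5\succ x\succ z_3$ or $z_1\succ x$;
- a good $y$ satisfies $y\succ z_5$ or $z_3\succ y\succ z_1$.

Put $f(x)=\mathbf 1\{u(x)>u(z_3)\}$. By transitivity, $T$ agrees on good pairs with

$$T_0(x,y)=f(x)\{1+g(y)\}-1 .$$

If the anchors do not form this chain, then $V(T)\ge5-4=1$, and we call every $x$ and $y$ bad. In either case, the bad part of each of $\mathcal X$ and $\mathcal Y$ has conditional mass at most $\eta=\min\{1,V(T)\}$.

Lemma B.4 gives

$$W(T_0)=\mathbb Ef(x)\langle\alpha(x),\xi\rangle\le W_0+\varepsilon. \tag{B.8}$$

**A maximal inequality.** Comparing even moments term by term with those of a Gaussian sum gives, for every unit vector $v\in\mathbb R^{kd}$,

$$\|\langle v,\alpha(x)\rangle\|_q\le(K+2)\sqrt q,\qquad\|\langle v,y\rangle\|_q\le\sqrt{dq}. \tag{B.9}$$

For a set $S\subseteq\mathcal Y$ of conditional mass $s$, define

$$M_S(x)=\max_I\big|\langle\alpha(x),\mathbb E[y\mathbf 1_{I\cap S}]\rangle\big|,$$

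where $I$ ranges over the initial segments of $\mathcal Y$ in increasing order of $u$. We claim that

$$\|M_S\|_q\le4Ds^{1-1/q}. \tag{B.10}$$

Arrange $S$ in this order on an interval of length $s$, allowing atoms to be split. By Hölder's inequality and (B.9), the integral of $y$ over a subinterval of length $t$ has norm at most $\sqrt{dq}\,t^{1-1/q}$. Its inner product with $\alpha(x)$ therefore has $L^q$ norm at most $Dt^{1-1/q}$.

An initial segment is a disjoint union of dyadic subintervals, at most one at each depth. Depth $n$ has $2^n$ subintervals. Hence

$$\|M_S\|_q\le\sum_{n\ge0}2^{n/q}D(s2^{-n})^{1-1/q}\le4Ds^{1-1/q},$$

using $q\ge4$. This proves (B.10).

**The cost of bad responses.** For fixed $x$, the function $(T-T_0)(x,\cdot)$ equals $\mathbf 1_{I_1}+\mathbf 1_{I_2}-2f(x)\mathbf 1_{I_3}$ for three initial segments. When $x$ is good, it vanishes outside the bad set $S\subseteq\mathcal Y$. Thus

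$$|W(T)-W(T_0)|\le4\,\mathbb E[\mathbf 1\{x\text{ bad}\}M_{\mathcal Y}]+4\,\mathbb EM_S\le32D\eta^{1-1/q},$$

by Hölder's inequality and (B.10). Considering the cases $\eta\ge2^{-q}$ and $\eta<2^{-q}$ shows that $\eta^{1-1/q}\le2(\eta+2^{-q})\le2\{V(T)+\varepsilon\}$. Combine this with (B.8). □

*Completion of Theorem 4.2.* The ranking table of rater $(j,a)$ has $V=0$. It also satisfies

$$W=\mathbb E\big[\{K+1+t_j(x_j)\}\langle v_a,x_j\rangle_+\big]=W_0+\tfrac12\mathbb E\,t_j(x_j)|\langle v_a,x_j\rangle| .$$

At least half of the pairs are unmarked, so Lemma B.3(2) gives

$$W_0+\frac1{64\omega^2\sqrt{qN}}-\varepsilon\le W(A^\circ)\le K+2. \tag{B.11}$$

In both cases of the theorem,

$$V(A)\le52\delta,\qquad W(A)\ge(1-4\delta)W(A^\circ). \tag{B.12}$$

In the lapse case, this follows from $V(0)=22$ and the linearity of $W$.

In the Bradley–Terry case, every entry used by $V$ or $W$ compares two different score levels. It is therefore within $2e^{-B/6}=2\delta$ of the ranking entry. The coefficients in $V$ have total absolute value $26$, which gives the first bound. For one rater, the $\mathcal X\times\mathcal Y$ block depends on one binary variable on each side. Since $\alpha(x)$ and $y$ are centered, $W$ depends only on the interaction contrast of these four entries. That contrast is $2$ for the ranking and at least $2-8\delta$ for the Bradley–Terry rater. This gives the second bound.

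For an error table with $\|E\|_\pi\le\varepsilon$, and functions $\phi,\psi$ on two of the seven parts,

$$|\mathbb E\,E(i,j)\phi(i)\psi(j)|\le7\varepsilon\|\phi\|_2\|\psi\|_2,$$

where the expectation and norms use the conditional laws. Apply this to each term of $V$ and to each of the $kd$ coordinates in $W$. We obtain

$$V(\widehat A)\le52\delta+182\varepsilon,\qquad|W(\widehat A)-W(A)|\le7\varepsilon kd(K+2). \tag{B.13}$$

Average Lemma B.5 over the ensemble, and combine the result with (B.11)–(B.13):

$$\frac1{64\omega^2\sqrt{qN}}\le2\varepsilon+4\delta(K+2)+7\varepsilon kd(K+2)+64D(52\delta+183\varepsilon).$$

Here $\varepsilon k\le\bar\delta$, $q=O(\ell)$, $\omega^2=O(\ell^2)$, $d=O(\ell^3)$, and $K=O(\ell^6)$. The right side is at most $C\ell^9\bar\delta$, and the left side is at least $c\ell^{-5/2}N^{-1/2}$. Hence $N\ge c_2\ell^{-23}\bar\delta^{-2}$ for an absolute constant $c_2$ that does not depend on $c_1$. Choosing $c_1<c_2$ gives a contradiction. Thus $R>kN/2$, which proves (4.2). □

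### B.5 Nash stability and shared weights

*Proof of Corollary 4.2.* Apply Theorem 4.1 to $A/2$, with $\delta=1/2$ and accuracy $\varepsilon/2$. Then $\|A-2\widehat A\|_\pi\le\varepsilon$ and $\widehat p=p(2\widehat A,\tau,\pi_0)$.

Let $\mathrm J=\sum_i(p_i-\widehat p_i)\log(p_i/\widehat p_i)$. Subtract the logarithms of the two equilibrium equations and pair with $p-\widehat p$. Since $\widehat A$ is skew,

$$\tau\mathrm J=(p-\widehat p)^\top(A-2\widehat A)p\le\varepsilon\sqrt{\mathsf c(p)}\Big\{\sum_i\frac{(p_i-\widehat p_i)^2}{\pi_i}\Big\}^{1/2}.$$

We have $\mathsf c(p)\le D$. The inequality $(a-b)\log(a/b)\ge(a-b)^2/\max(a,b)$ bounds the last sum by $D\,\mathrm J$. Hence $\sqrt{\mathrm J}\le D\varepsilon/\tau$. Pinsker's inequality in both directions gives $\|p-\widehat p\|_1\le\sqrt{\mathrm J}$. □

*Proof of Corollary 4.3.* Apply Theorem 4.1 at accuracy $\varepsilon/2$ on each prompt, using rankings and a common size bound $R$. Put $J=\lceil\log_2(2/\varepsilon)\rceil$. The shared weight vector has $R$ entries equal to $2^{-j}/R$ for each $j=1,\dots,J$, and one further entry equal to $2^{-J}$.

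Fix a prompt and regard its $R$ mixture weights as capacities. Before stage $j$, the unused capacity totals $2^{1-j}$, which is $2R$ times the size $2^{-j}/R$. Rounding each capacity down loses less than one piece of that size. We can therefore place all $R$ pieces of stage $j$. Give each piece the reward whose capacity it occupies, and give the final entry a constant reward. This changes the table by at most $2^{-J}\le\varepsilon/2$ entrywise. □
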